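# Completeness thresholds of tensor-reduced atomic density representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-reduced atomic cluster expansion (TRACE) features, which also form the product basis of MACE, multiply each embedded channel of the neighbour density only with itself. They are known to omit some basis functions of the full expansion (ACE) from correlation order four onwards. We ask how far the angular cutoff and the correlation order must be raised before linear TRACE models can approximate what was omitted, and find a sharp threshold for each. On environments whose neighbours differ in distance or element, TRACE is complete if and only if $l_{\max}\ge3$, whereas $l_{\max}=1$ suffices for ACE. At $l_{\max}=2$ every five-body term can be recovered, but an explicit six-body ACE basis function is orthogonal to all models, whatever their order, radial basis and number of channels. With the angular cutoff free, the order needed by any given term can be read off from Young diagrams. Recovering all terms with $p\ge4$ neighbours takes order exactly $2p-1$.

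---

Many machine-learned interatomic potentials are built from products of projections of the atomic neighbour density. The Atomic Cluster Expansion (ACE) [1,2] retains all such products and is a complete linear basis, but it grows rapidly with the number of elements and radial functions. Darby *et al.* [3] avoided this growth by mixing the element and radial indices into $K$ channels and coupling each channel only to itself. The resulting TRACE features are also the product basis of MACE [4]. An erratum to ref. [3] shows that the reduction has a cost. When an angular degree is repeated in a product, only the couplings that are symmetric in the repeated slots survive, so from correlation order four onwards TRACE spans a proper subspace of ACE. That comparison is made at equal order and equal angular degrees. It leaves open whether a lost function can be rebuilt from other TRACE features.

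Existing completeness results do not decide this. Degenerate environments are known for the full density correlations at low order [5] and at any finite truncation [6]. Equivariant networks are universal when their angular degree may grow [7], and Hordan *et al.* [8] have bounded the degree needed by MACE, after modifying it so that each factor of a product has its own channel mixing. In invariant theory, TRACE features are polarisations from a single copy of each irreducible representation [9], whereas Weyl's theorem guarantees completeness with $2l+1$ copies of degree $l$ [10]. They are also built from ridge functions [11], with ridge directions confined to rank-one matrices. Such functions are not dense on the space of all densities, so any completeness must come from the fact that an atomic density is a sum of point masses.

In this paper we determine which site properties linear TRACE models can approximate. We first reduce the question to one about functions on a product of spheres. We then show that the smallest angular cutoff giving completeness is three, and classify what smaller cutoffs achieve by body order. Finally, we find the exact correlation order needed by every term. The lost functions return through self-interactions, the terms in which one neighbour fills several slots of a product. These are usually regarded as a nuisance to be removed [2,12].

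Let neighbour $j$ have direction $u_j\in S^2$ and label $x_j=(Z_j,r_j)$, made up of its element and its distance from the central atom. Distances lie in a fixed compact interval, on which the radial basis spans a dense set of continuous functions. The embedded channels and the TRACE features of order $q$ are

$$\tilde A_{klm}=\sum_{zn}W^{kl}_{zn}A_{znlm}=\sum_j w^k_l(x_j)\,Y_l^m(u_j),\tag{1}$$

$$\tilde B_{k\mathbf l\eta}=\sum_{\mathbf m}\mathcal C^{\mathbf l\eta}_{\mathbf m}\prod_{t=1}^{q}\tilde A_{kl_tm_t},\tag{2}$$

where $\eta$ enumerates the $\mathrm O(3)$-invariant couplings. The spherical harmonics are real, and orthonormal for the uniform probability measure. A *model* at $(\nu,L)$ is a linear combination of the features with $0\le q\le\nu$ and all $l_t\le L$. The weights, the number of channels and the number of radial functions are arbitrary.

We call an environment $\rho$ *$\delta$-resolved* if any two neighbours of the same element have distances differing by at least $\delta$. A continuous invariant property $F$ is *reachable* at $(\nu,L)$ if, for every $\delta>0$, it is a uniform limit of such models on the $\delta$-resolved environments. Setting $\nu$ or $L$ to $\infty$ leaves that parameter free. Some restriction of this kind is needed at fixed $L$ even for ACE, since $(L+1)^2$ moments cannot locate arbitrarily many atoms on one shell. A thermally sampled environment is resolved, for some $\delta$, with probability one.

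Every property has a unique expansion over clusters of neighbours,

$$F(\rho)=\sum_{\sigma\subseteq\rho}V(\sigma),\qquad V(\sigma)=\sum_{\tau\subseteq\sigma}(-1)^{|\sigma|-|\tau|}F(\tau).\tag{3}$$

Fixing $p$ distinct labels turns the $(p+1)$-body term into an invariant function on $(S^2)^p$, which we call a *$p$-neighbour profile* of $F$. Every continuous invariant function occurs as a profile, as one sees by multiplying it by narrow bumps in the labels and symmetrising.

Now choose one harmonic $y_l$ from the space $H_l$ of each degree $l\le L$. For a multi-index $\alpha$, write $y^\alpha=\prod_l y_l^{\alpha_l}$ and $|\alpha|=\sum_l\alpha_l$. Consider the products

$$y^{\alpha_1}(u_1)\cdots y^{\alpha_p}(u_p),\qquad \alpha_t\ne0,\qquad \sum_t|\alpha_t|\le\nu,\tag{4}$$

in which all neighbours share the same harmonics. Let $E_p(\nu,L)$ be the uniform closure of the span of their $\mathrm O(3)$ averages, over all choices of the $y_l$ and $\alpha_t$. The radial and chemical degrees of freedom then drop out of the problem.

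**(I)** *A property is reachable at $(\nu,L)$ if and only if, for every $p$, all its $p$-neighbour profiles lie in $E_p(\nu,L)$.*

The proof, like those of the statements below, is in the Supplemental Material. It also shows that random weights, as used in ref. [3], reach the same properties almost surely. Table I summarises the consequences.

**Table I.** The first three columns give the values of $p$ for which all $p$-neighbour terms are reachable when the order is free. The last gives the least order that reaches them all when the angular cutoff is free.

| Features | $L=1$ | $L=2$ | $L\ge3$ | Least order |
|---|---|---|---|---|
| ACE | all $p$ | all $p$ | all $p$ | $p$ |
| TRACE | $p\le3$ | $p\le4$ | all $p$ | $p$ for $p\le3$; $\;2p-1$ for $p\ge4$ |

We begin with the angular cutoff.

**(II)** *The space $E_p(\infty,L)$ contains every continuous invariant function on $(S^2)^p$ if and only if $L\ge3$, or $L=2$ and $p\le4$, or $L=1$ and $p\le3$, or $p\le1$. Moreover, every invariant polynomial of degree $d$ in the directions lies in $E_p(d+46p^2,3)$.*

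In particular, an ACE basis function of order $p$, with arbitrarily large degrees $l_1,\dots,l_p$, is reachable with $L=3$ at the finite order $\sum_t l_t+46p^2$.

The number three arises because a product (4) sees each direction only through the $L$ functions $y_1,\dots,y_L$. Three harmonics can determine a direction almost everywhere: for $u=(a,b,c)$, take $c$, $ac$ and $abc$. Two functions always fold the sphere onto itself. One might hope to compensate by summing over many different folds, and for four neighbours this works. For five it does not.

To see why, take five linearly independent radial functions and one element, and form the $5\times5$ determinant of the $l=2$ atomic basis. By the Cauchy–Binet formula,

$$\det\big[A_{n2m}\big]=\sum_{j_1<\dots<j_5}\det\big[R_n(r_{j_t})\big]\,D(u_{j_1},\dots,u_{j_5}),\qquad D=\det\big[Y_2^m(u_t)\big].\tag{5}$$

Every element of $\mathrm O(3)$ acts on $H_2$ with determinant one, so this is an invariant ACE basis function with $\mathbf l=(2,2,2,2,2)$.

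Let $y_1=e\cdot u$, and let $\partial$ be the generator of rotations about $e$. Then $\partial y_1=0$, and $J=\partial y_2$ lies in $H_2$. Given a polynomial $f$ in two variables, let $\Phi$ be an antiderivative in the second variable. Rotations preserve area, so

$$\int_{S^2}J\,f(y_1,y_2)=\int_{S^2}\partial\big[\Phi(y_1,y_2)\big]=0.\tag{6}$$

If $J\neq0$, the $l=2$ components of all functions $y^\alpha$ with $L\le2$ therefore lie in one hyperplane of $H_2$. Any five of them are linearly dependent, and hence

$$\int_{(S^2)^5}D\,\prod_{t=1}^5y^{\alpha_t}(u_t)=\det\Big[\int_{S^2}Y_2^m\,y^{\alpha_t}\Big]=0.\tag{7}$$

Pairs $(y_1,y_2)$ with $J\ne0$ are dense, so Eq. (7) holds for all pairs. Since $D$ is invariant, it is orthogonal to $E_5(\infty,2)$.

The failure is total. Place five neighbours at fixed distances with independent uniform directions. Every model with $L\le2$ is then a combination of the averaged products in Eq. (7), so the best mean-square approximation to the function (5) is zero. Although this function uses only $l=2$, TRACE needs $l=3$ to approximate it.

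We now free the angular cutoff and ask for the least order. Decompose a profile into blocks $H_{l_1}\otimes\dots\otimes H_{l_p}$. If the degree $l$ occurs $p_l$ times in a block, the stabiliser $\mathrm{Stab}(\mathbf l)=\prod_lS_{p_l}$ splits that block into isotypic components. These are labelled by one Young diagram $\lambda^l$ with $p_l$ boxes for each degree; see ref. [13] for such decompositions of ACE. Define the *depth* of a component as the number of boxes below the first rows, $\sum_l(p_l-\lambda^l_1)$. The couplings that survive in the erratum to ref. [3] are those of depth zero.

**(III)** *A continuous invariant function on $(S^2)^p$ lies in $E_p(\nu,\infty)$ if and only if each of its non-zero components satisfies*

$$p+\mathrm{depth}\le\nu.\tag{8}$$

*The greatest depth of an invariant component is $0$ for $p\le3$ and $p-1$ for $p\ge4$.*

Each box below a first row thus costs one extra correlation order. The antisymmetric $(1,1,2,2)$ coupling worked out in the erratum has depth two, so it returns at order six and no earlier. The determinant (5) has depth four and returns at order nine. Orders four, five and six all fall short of a complete five-body expansion, which first appears at order seven.

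Potentials are fitted to total energies, and a many-body term can be shared between sites in different ways. This freedom does not remove either obstruction.

**(IV)** *Suppose that distances above $r_{\rm cut}/\sqrt2$ are allowed, and that the model and the target use the same cutoff. Sums of TRACE site energies with $L\le2$ cannot approximate all total energies generated by seven-neighbour terms, at any order. For $p\ge6$ and any $L$, approximating all those generated by $p$-neighbour terms requires $\nu\ge2p-3$.*

In conclusion, the functions lost in tensor reduction can all be recovered within the linear model, provided that the angular cutoff is at least three. This happens to be the cutoff of the MACE models in ref. [3]. Even with an unlimited cutoff, a complete expansion beyond four-body terms needs almost twice the correlation order of ACE. Our constructions use fine radial resolution and many channels, so they show what is possible and make no claim of efficiency. We have not determined the best order at $L=3$, nor the exact order for total energies, which lies between $2p-3$ and $2p-1$ for $p\ge6$. A second message-passing layer, or a non-linear readout that mixes channels, takes a model outside the class studied here.

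---

## Supplemental Material

Throughout, $\langle\cdot\rangle$ denotes the average over simultaneous $\mathrm O(3)$ transformations of all directions. Labels of different elements are regarded as infinitely far apart.

### Reduction to the angular profiles

We prove (I). For a single channel, the features (2) of order $q$ span the invariant homogeneous polynomials of degree $q$ in the $\tilde A_{klm}$. Homogeneous polynomials are spanned by powers of linear forms, and the linear forms in the $\tilde A_{klm}$ are

$$\rho(\phi)=\sum_j\phi(x_j,u_j),\qquad \phi(x,u)=\sum_{l\le L}w_l(x)\,y_l(u).\tag{S1}$$

The models are therefore the linear combinations of the $\langle\rho(\phi)^q\rangle$ with $q\le\nu$. A $\delta$-resolved environment has a bounded number of atoms, so allowing arbitrary continuous $w_l$ does not change what is reachable.

*Necessity.* By the multinomial theorem, the term of $\rho(\phi)^q$ belonging to a cluster of $p$ neighbours is

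$$\sum_{\substack{\alpha_1,\dots,\alpha_p\ne0\\ \sum_t|\alpha_t|=q}}\frac{q!}{\prod_t\alpha_t!}\prod_{t=1}^pw^{\alpha_t}(x_t)\,y^{\alpha_t}(u_t).\tag{S2}$$

Thus the profiles of every model lie in $E_p(\nu,L)$. By Eq. (3), uniform convergence on the $\delta$-resolved environments for every $\delta$ implies uniform convergence of each profile. Since $E_p(\nu,L)$ is closed, necessity follows.

*Sufficiency.* Fix $\delta$ and a product (4). Let $f_1,\dots,f_p\ge0$ be continuous functions of the label, with disjoint supports of diameter less than $\delta$. Put

$$s_{tl}=\sum_jf_t(x_j)^{1/|\alpha_t|}\,y_l(u_j).$$

In a $\delta$-resolved environment, each support contains the label of at most one neighbour. Hence

$$\prod_{t,l}s_{tl}^{\alpha_{tl}}=\sum_{j_1,\dots,j_p}\prod_{t=1}^pf_t(x_{j_t})\,y^{\alpha_t}(u_{j_t}).\tag{S3}$$

The left side is a monomial of degree $q=\sum_t|\alpha_t|\le\nu$, so it is a linear combination of $q$th powers of forms $\sum_{t,l}c_{tl}s_{tl}$. Each such form is of type (S1), with $w_l=\sum_tc_{tl}f_t^{1/|\alpha_t|}$. Averaging and taking linear combinations and limits, we find that for every $v\in E_p(\nu,L)$ the function

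$$\sum_{j_1,\dots,j_p}\Big[\prod_tf_t(x_{j_t})\Big]\,v(u_{j_1},\dots,u_{j_p})\tag{S4}$$

is a uniform limit of models on the $\delta$-resolved environments.

Now take a finite partition of unity $\{f_b\}$ on the labels, with supports of diameter less than $\epsilon<\delta/4$, and a point $\xi_b$ in each support. Let $\mathcal B$ be the set of tuples $(b_1,\dots,b_p)$ whose points are pairwise at least $\delta/2$ apart. The supports within such a tuple are disjoint. Also, if $\prod_tf_{b_t}(x_{j_t})\neq0$ for distinct neighbours $j_t$ of a $\delta$-resolved environment, then the tuple belongs to $\mathcal B$. The term $V$ is uniformly continuous on the $\delta/2$-resolved clusters. Therefore

$$\frac1{p!}\sum_{\mathbf b\in\mathcal B}\ \sum_{j_1,\dots,j_p}\Big[\prod_tf_{b_t}(x_{j_t})\Big]V(\xi_{b_1},u_{j_1};\dots;\xi_{b_p},u_{j_p})\ \longrightarrow\ \sum_{|\sigma|=p}V(\sigma)$$

uniformly as $\epsilon\to0$. By hypothesis, each inner sum has the form (S4). Only finitely many $p$ occur for a given $\delta$, so $F$ is reachable. This proves (I).

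In ACE, each factor $s_{tl}$ can carry its own harmonic. The same argument then produces every polynomial in the directions with $L=1$, and every product of $p$ harmonics at order $p$. This gives the first row of Table I.

For random weights, fix a finite radial basis and finite $\nu$ and $L$. The features of all channels together span a finite-dimensional space. The weights whose features lie in a given proper subspace form a proper algebraic set, which has measure zero. Independent channels drawn from a density therefore almost surely enlarge the span until it is the whole space.

### Completeness at angular degree three

Write $u=(a,b,c)$ and $h=5c^2-1$, and choose

$$y_0=1,\qquad y_1=c,\qquad y_2=a^2-b^2,\qquad y_3=(a+b)h.$$

The last of these is the restriction to the sphere of the harmonic cubic $(a+b)(4c^2-a^2-b^2)$. On the sphere,

$$2a^2=1-y_1^2+y_2,\qquad 2b^2=1-y_1^2-y_2,\qquad 2h^2ab=y_3^2-h^2(1-y_1^2).$$

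Put $\chi=h^3(a^2-b^2)$, a polynomial of degree eight. Then

$$\chi=h^3y_2,\quad \chi a=(h^2a^2-h^2ab)\,y_3,\quad \chi b=(h^2ab-h^2b^2)\,y_3,\quad \chi ab=h\,y_2\,(h^2ab).$$

These are polynomials in $y_1,y_2,y_3$ of degrees at most $7,7,7$ and $9$. Any monomial in $a,b,c$ is one of $1,a,b,ab$ times a monomial in $a^2,b^2,c$. Padding with powers of $y_0$, we obtain

$$\chi f\in\operatorname{span}\{y^\alpha:|\alpha|=e+8\}\qquad\text{whenever }\deg f\le e.\tag{S5}$$

The same holds for each rotated copy $\chi_g(u)=\chi(gu)$, using the rotated harmonics. It remains to remove the factor $\chi$ while using a common rotation for all $p$ neighbours.

The zero set of $\chi$ consists of the four planes $c=\pm1/\sqrt5$ and $a=\pm b$. Choose $2p+1$ rotations so that any three planes, taken from three different copies, have independent normals and meet at a point with $u\cdot u\ne1$. Each of these finitely many requirements is the non-vanishing of an analytic function on the connected manifold $\mathrm{SO}(3)^{2p+1}$. Each holds when the three normals are orthonormal, since then $u\cdot u\le3/5$. A generic choice therefore meets them all.

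We use Macaulay's theorem [14]: if $n$ forms in $n$ variables, of degrees $d_i$, have no common non-zero complex root, their ideal contains every form of degree $1+\sum_i(d_i-1)$. Homogenise three of the $\chi_g$ with a variable $t$, and adjoin $u\cdot u-t^2$. By our choice of rotations, these four forms have no common non-zero root, so their ideal contains $t^{23}$. Setting $t=1$ and taking real parts gives, for any three of the copies,

$$1=\sum_g q_g\,\chi_g\quad\text{on }S^2,\qquad\deg q_g\le15.\tag{S6}$$

Start from the constant $1$, and repeatedly multiply each term by Eq. (S6) for three copies that this term has not yet acquired. After $2p-1$ steps, $1$ is expressed as a sum of polynomials of degree at most $23(2p-1)$. Each of them is divisible by all but at most two of the $2p+1$ copies.

Multiply these identities together for $u_1,\dots,u_p$. In each resulting term at most $2p$ copies are missing from some factor, so one copy $\chi_g$ divides all $p$ factors. Finally, multiply by a monomial of degree $d_t$ in each $u_t$. By Eq. (S5), every term becomes a linear combination of products (4) with $L=3$ and

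$$\sum_t|\alpha_t|\le\sum_td_t+23p(2p-1)\le\sum_td_t+46p^2.$$

Averaging shows that every invariant polynomial of degree $d$ lies in $E_p(d+46p^2,3)$. Invariant polynomials are dense among continuous invariant functions, so (II) holds for $L\ge3$.

### Angular degrees zero, one and two

*Incomplete cases.* For $L=0$, the space $E_p$ consists of the constants, which exhaust the invariants only for $p\le1$.

For $L=1$, the vector $\int u\,f(e\cdot u)$ is parallel to $e$ for every $f$. Hence $(u_1\times u_2)\cdot(u_3\times u_4)$ is orthogonal to $E_p(\infty,1)$ for all $p\ge4$.

For $L=2$, Eq. (7) shows that $D(u_1,\dots,u_5)$ is orthogonal to $E_p(\infty,2)$ for all $p\ge5$.

*Complete cases.* Suppose that $E_p(\infty,L)$ is a proper subspace of the continuous invariants. By the Hahn–Banach theorem and averaging, some non-zero invariant signed measure $\mu$ on $(S^2)^p$ annihilates it. Being invariant, $\mu$ also annihilates the unaveraged products (4). Taking $y_0=1$, it annihilates every polynomial in the values $y_l(u_t)$, for any fixed choice of $y_1,\dots,y_L$.

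Products of harmonics span a dense space, so for some degrees $l_1,\dots,l_p$ the invariant multilinear form

$$T(\psi_1,\dots,\psi_p)=\int\prod_t\psi_t(u_t)\,d\mu,\qquad\psi_t\in H_{l_t},$$

is non-zero. We derive a contradiction in each case. By adjoining uniformly distributed directions with $l_t=0$, we may assume that $p=3$ when $L=1$ and that $p=4$ when $L=2$.

For $L=1$, take $y_1=c$. Then $T$ vanishes on the zonal harmonics. But a non-zero $\mathrm O(3)$-invariant trilinear form is a multiple of a $3j$ symbol whose degrees satisfy the triangle rule and have even sum. Its entry at $m_1=m_2=m_3=0$ is non-zero, which is a contradiction.

For $L=2$, take $y_1=c$ and $y_2=ac$. The image of $\mu$ under $(u_t)_t\mapsto(c_t,a_tc_t)_t$ has compact support and vanishing moments, so it is zero. The sets $c_t=0$ are $|\mu|$-null, because $|\mu|$ is invariant. Away from $c=0$, a polynomial that is even in $b$ is a function of $y_1$ and $y_2$ on the sphere. It follows that

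$$T(\psi_1,\dots,\psi_4)=0\quad\text{whenever every }\psi_t\text{ is even in }b.\tag{S7}$$

Extend $T$ to complex harmonics. By analytic continuation it is invariant under $\mathrm O(3,\mathbb C)$. Introduce the null vectors

$$n(s)=\big(1-s^2,\,2s,\,i(1+s^2)\big),\qquad n_\infty=(-1,0,i),\qquad n(s)\cdot n(s')=-2(s-s')^2.\tag{S8}$$

The functions $(n(s)\cdot u)^l$ span the complexification of $H_l$. The substitutions $s\mapsto s+s_0$ and $s\mapsto-s$ induce linear maps of $\mathbb C^3$. These maps are orthogonal by Eq. (S8), and they fix the leading coefficient $n_\infty$. The polynomial

$$G(s_2,s_3,s_4)=T\big((n_\infty\cdot u)^{l_1},(n(s_2)\cdot u)^{l_2},(n(s_3)\cdot u)^{l_3},(n(s_4)\cdot u)^{l_4}\big)$$

is therefore unchanged by a common translation or a common change of sign of its arguments.

The reflection $b\mapsto-b$ fixes $n_\infty$ and $n(0)$, and exchanges $n(s)$ with $n(-s)$. So Eq. (S7) gives $\sum_{\pm,\pm}G(0,\pm s_3,\pm s_4)=0$. Using the common change of sign, this becomes $G(0,s_3,-s_4)=-G(0,s_3,s_4)$. Translating, and then repeating the argument with slots 2 and 3 exchanged, we find

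$$G(s_2,s_3,2s_2-s_4)=-G(s_2,s_3,s_4)=G(s_2,s_3,2s_3-s_4).$$

For $s_2\ne s_3$, the polynomial $G$ is thus periodic in $s_4$, hence constant in $s_4$, and hence zero. So $T$ vanishes whenever its first argument is $(n_\infty\cdot u)^{l_1}$. The rotations of this function span the complexification of $H_{l_1}$, so invariance gives $T=0$. This contradiction completes the proof of (II).

### Correlation order needed for a given coupling

We prove the criterion (8). We use Young's rule [15] in the following form: the irreducible representation $\lambda$ of $S_n$ has a non-zero vector fixed by $S_{n-s}$ if and only if $\lambda_1\ge n-s$. The projections onto blocks and isotypic components are continuous, and they commute with $\langle\cdot\rangle$.

*Necessity.* In a product (4), call a slot *multiple* if $|\alpha_t|\ge2$. There are at most $\nu-p$ multiple slots, and each of the others contains a single harmonic.

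Project the product onto a block $\mathbf l$, and let $s_l$ count the multiple slots with $l_t=l$. Either the projection vanishes, or the other $p_l-s_l$ slots of degree $l$ all contain the same function $y_l$. In both cases the projection is fixed by a subgroup $\prod_lS_{p_l-s_l}$, and so are its isotypic components. By Young's rule, each non-zero component has depth at most $\sum_ls_l\le\nu-p$. This property is preserved under averages, linear combinations and limits.

*Sufficiency.* First take an invariant function $v$ in a single component of depth $s$, and put $s_l=p_l-\lambda^l_1$ and $\Lambda=\max_tl_t$. By Young's rule and irreducibility, the component is contained in the span of the $\mathrm{Stab}(\mathbf l)$-translates of the vectors fixed by $\prod_lS_{p_l-s_l}$. Symmetric tensors are spanned by powers. Hence $v$ is a linear combination of products in which $p_l-s_l$ slots of each degree $l$ contain a common harmonic $y_l$, while the remaining $s$ slots contain arbitrary harmonics $\psi_1,\dots,\psi_s$.

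Put $N_i=i(2\Lambda+1)$. The addition theorem gives

$$\psi_i=\frac1{2N_i+1}\sum_m\big(\psi_iY_{N_i}^m\big)\,Y_{N_i}^m.$$

The function in brackets is a sum of harmonics with degrees in the window $[N_i-\Lambda,N_i+\Lambda]$. A product of two harmonics of equal degree is a difference of two squares. So $\psi_i$ is a linear combination of functions $y^\alpha$ with $|\alpha|=2$, for various choices of harmonics in this window.

The $s$ windows are disjoint and lie above $\Lambda$, so the choices made in different slots never conflict. Expanding, we express $v$ through products (4) with $\sum_t|\alpha_t|=p+s$. Therefore

$$v=\langle v\rangle\in E_p\big(p+s,\ s(2\Lambda+1)+\Lambda\big).$$

For a general continuous profile, convolve each direction with the normalised kernel $(1+u\cdot u')^M$. The result is a finite linear combination of the components of the profile, and it converges uniformly to the profile as $M\to\infty$. This proves the criterion.

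### Fully antisymmetric couplings

For $p\le3$, the erratum to ref. [3] shows that every $\mathrm O(3)$-invariant coupling is fixed by $\mathrm{Stab}(\mathbf l)$, so it has depth zero. In general, the depth is at most $p-1$. To finish the proof of (III), we construct for each $p\ge4$ a non-zero antisymmetric invariant in some $H_l^{\otimes p}$. Its diagram is a single column, of depth $p-1$.

The group $S_p$ acts on the space of symmetric $p\times p$ arrays with zero diagonal and equal row sums. For $p\ge4$ this action is non-trivial, because it moves the adjacency matrix of a $p$-cycle. Its kernel is then a proper normal subgroup, and so contains no odd permutation. Each odd permutation therefore fixes only a proper subspace. We can thus choose such an array $e$, with positive integer entries off the diagonal, that is fixed by no odd permutation. Put

$$P_e=\prod_{t<t'}(u_t\cdot u_{t'})^{e_{tt'}},\qquad Q_M=\sum_{\pi\in S_p}\operatorname{sgn}(\pi)\,P_{\pi e}^{\,M}.$$

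Substitute $u_t=n(s_t)$. By Eq. (S8), different arrays give different polynomials in the $s_t$, so at some point they take distinct non-zero values. Permutations that give the same array have the same sign. By the Vandermonde determinant, $Q_M$ is non-zero at this point for some $M\ge1$.

The polynomial $Q_M$ is invariant, antisymmetric, and homogeneous of one common degree $l$ in each $u_t$. It differs from its component in $H_l^{\otimes p}$ by multiples of the $u_t\cdot u_t$, which vanish on null vectors. That component is therefore non-zero, as required.

### Total energies

We prove (IV). Place $p$ neighbours around a central atom, at fixed distinct distances greater than $r_{\rm cut}/\sqrt2$, with $u_p=-u_{p-1}$. Every neighbour is at an angle of at least $90^\circ$ from one of the last two, and so lies further than $r_{\rm cut}$ from it.

Form the alternating sum of the total energy over all subsets of the neighbours, as in Eq. (3), always keeping the central atom. The site energy of each neighbour is independent of the presence of some other neighbour, and cancels. For the model and the target alike, only the $p$-neighbour profile of the central atom remains.

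Integrate this alternating sum over $u_1,\dots,u_{p-1}$ against a non-zero invariant function $v(u_1,\dots,u_{p-2})$. In each product (4), the last two slots integrate to a constant and use at least two units of order. The result therefore vanishes for every model whenever $v$ is orthogonal to $E_{p-2}(\nu-2,L)$. For a target whose profile at these labels is $v$, the result is $\int v^2>0$. The total energy error on these structures is then at least $2^{-p}\int v^2/\!\int|v|$ somewhere.

Taking $p=7$ and $v=D$ proves the first claim of (IV). For $p\ge6$, take $v$ to be the antisymmetric invariant on $p-2$ directions constructed above. By (III), it is orthogonal to $E_{p-2}(\nu-2,\infty)$ unless $\nu-2\ge2(p-2)-1$, that is, unless $\nu\ge2p-3$. This proves the second claim.
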